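\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bh}{\widehat{\mathcal{B}}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title{\LARGE \bf Dimension-Free Convergence of Peak Estimation\\ for Rational Systems with Bounded Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

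\begin{document}
\maketitle

\begin{abstract}
Miller and Smith bound the peak of a cost along trajectories of a rational system by a hierarchy of Sum-of-Squares (SOS) programs with one constraint per denominator. We determine the worst-case convergence exponent of this hierarchy over a class of autonomous systems with arbitrarily many states and rational terms. Each term depends on boundedly many linear forms of the state. The gains, the degrees and coefficients of the terms, the horizon, and the Euclidean radius of the state set are bounded. Denominators are bounded away from zero, and trajectories remain in the state set. The initial set is defined by convex quadratic constraints. The cost has a bounded linear part and a quadratic part of bounded Frobenius norm, or of bounded operator norm if the initial set is a ball of fixed radius. We prove that the error at degree $k$ is at most $k^{-1/2+o(1)}$, uniformly in the number of states, the number of terms, and the coupling graph. The exponent $1/2$ is optimal for this class. Any fixed accuracy is therefore reached by a semidefinite program of polynomial size.
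\end{abstract}

\section{Introduction}

A peak estimation problem asks for the largest value that a cost $p$ attains along the trajectories issuing from a set $X_0$. Examples are the overshoot of one species in a reaction network and the transient energy growth of a perturbed equilibrium. Such models often have a large state $x\in\R^n$ and a large number $L$ of simple rational interactions:
\begin{equation}
\label{eq:dyn}
\dot x=f(x)=f_0(x)+\sum_{\ell=1}^L \frac{N_\ell(x)}{D_\ell(x)}.
\end{equation}

\begin{prob}
\label{prob:peak}
Given a horizon $T$, find the peak value along the trajectories $x(t\mid x_0)$ of \eqref{eq:dyn}:
\begin{equation}
P^*=\sup_{t\in[0,T],\ x_0\in X_0} p(x(t\mid x_0)).
\end{equation}
\end{prob}

Problem \ref{prob:peak} can be written as a linear program in occupation measures or auxiliary functions \cite{lewis,fantuzzi}. Miller and Smith \cite{miller} combined this formulation with the sum-of-rational method of \cite{bugarin}. They obtained a hierarchy of Semidefinite Programs (SDPs) whose size at a fixed degree $k$ is polynomial in $n$ and linear in $L$, and proved convergence for each fixed system. Whether the method scales depends on a question that their analysis leaves open: \emph{must the degree needed for a given accuracy grow with $n$ and $L$?} If $k$ is proportional to $n$, then the SDP is exponentially large, just as a grid on $X_0$ would be.

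Convergence rates for occupation-measure hierarchies were established in \cite{korda,schlosser}, and a rate for static sums of rational functions in \cite{guo}. Optimal rates for a fixed static polynomial problem were recently announced in \cite{optimal}. The constants in these results depend on the dimension. The decomposition in \cite{sparse} reduces dimension, but keeps all states of a feedback cycle in one subsystem. For static problems, guarantees with little or no dependence on dimension are known on the simplex \cite{deklerk} and for certain forms on the sphere \cite{bbhksz,bks}, with parallel algorithms based on covering nets \cite{nets}. We know of no earlier bound of this kind for the peak hierarchy of a coupled nonlinear system.

This paper makes the following contributions, under Assumptions A1--A5 of Section \ref{sec:program} (low-dimensional terms, uniformly bounded data, no exit from the state set, a convex initial set, and a linear or quadratic cost):
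\begin{itemize}
\item A proof that the unmodified hierarchy of \cite{miller} has error at most $k^{-1/2+o(1)}$, independently of $n$ and $L$. No sparsity, stability, monotonicity, or small-gain condition is needed.
\item A lower bound of order $k^{-1/2}$ for the same class, attained with linear costs.
\item A proof that uniform convergence fails if box initial sets are combined with quadratic costs that are bounded only in operator norm.
\end{itemize}

The upper bound conditions a pseudo-expectation until the nonlinear terms are nearly linear along an entire approximate trajectory. The result is rounded to a true trajectory, and duality then yields an auxiliary function. Rounding by conditioning and reweighting comes from \cite{brs,bks}. Our progress measures adapt the covariance reduction of \cite{eldan} and the entropy arguments of \cite{definetti}. The Fourier representation of the terms follows \cite{barron}, and the lower bounds are reductions from \cite{grigoriev,schoenebeck}.

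Section \ref{sec:prelim} fixes notation. Section \ref{sec:program} states the assumptions and results. Section \ref{sec:flow} approximates the flow by polynomials, Section \ref{sec:round} performs the conditioning and rounding, and Section \ref{sec:cert} builds the auxiliary function. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes. The Appendix proves the lower bounds.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. The Jacobian of a map $g$ is $g'$. The Lie derivative is $\Lie_f v=\partial_t v+f\cdot\nabla_x v$. Constants implied by $O(\cdot)$ depend only on the parameters $(s,\Gamma)$ of Section \ref{sec:program}. In particular, they never depend on $n$ or $L$.

\subsection{Sums of Squares and Pseudo-Expectations}

Let $\K$ be described by finitely many polynomial inequalities $g_j\geq0$. The cone $\Sigma[\K]_{\leq2k}$ consists of the sums $\sigma_0+\sum_j\sigma_jg_j$ in which every $\sigma_j$ is SOS and every summand has degree at most $2k$. The interval $[0,T]$ is described by $t(T-t)\geq0$. A \emph{pseudo-expectation of order $k$ on $\K$} is a linear functional $\E$ on polynomials of degree at most $2k$ that is nonnegative on $\Sigma[\K]_{\leq2k}$ and has $\E1=1$.

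We use three standard facts.
\begin{itemize}
\item[F1:] (Markov--Luk\'acs) A polynomial of degree at most $2j$ that is nonnegative on $[u_0,u_1]$ equals $\sigma_0+\sigma_1(u-u_0)(u_1-u)$, with SOS multipliers and summands of degree at most $2j$. The product may be traded for its two linear factors at the cost of one degree, by the identity $(a+b)ab=a^2b+b^2a$.
\item[F2:] A convex subset of a finite-dimensional space contains every integral average of its points.
\item[F3:] If $\rho^2-|x|^2\in\Sigma[\K]_{\leq2}$ for some $\rho$, then $1$ is interior to $\Sigma[\K]_{\leq2k}$. By separation, a polynomial $q$ of degree at most $2k$ lies in this cone if $\E q>0$ for all pseudo-expectations of order $k$.
\end{itemize}

\section{Rational SOS Program}
\label{sec:program}

\subsection{Assumptions}

Fix an integer $s\geq1$ and a number $\Gamma\geq1$. The data in \eqref{eq:dyn} will have the form
\begin{equation}
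\label{eq:form}
\begin{gathered}
f_0(x)=a+Ax,\\
N_\ell(x)=w_\ell B_\ell\,\alpha_\ell(C_\ell x),\qquad D_\ell(x)=\beta_\ell(C_\ell x).
\end{gathered}
\end{equation}
Here $w_\ell>0$, $B_\ell\in\R^{n\times s}$, and $C_\ell\in\R^{s\times n}$. The maps $\alpha_\ell:\R^s\to\R^s$ and $\beta_\ell:\R^s\to\R$ are polynomial. Polynomial nonlinearities are the terms with $\beta_\ell=1$. Constant parts are collected in $a$, so that $\alpha_\ell(0)=0$.

\begin{itemize}
\item[A1:] The gains satisfy $|a|,\|A\|\leq\Gamma$, $\|C_\ell\|\leq1$, and
\[
\textstyle\sum_\ell w_\ell C_\ell^\top C_\ell\preceq\Gamma I,\qquad \sum_\ell w_\ell B_\ell B_\ell^\top\preceq\Gamma I.
\]
\item[A2:] The polynomials $\alpha_\ell,\beta_\ell$ have degree at most $s$ and coefficients of modulus at most $\Gamma$. Moreover, $\beta_\ell\geq1/\Gamma$ on a full-dimensional box $\Omega_\ell\subseteq[-\Gamma,\Gamma]^s$ that contains $0$.
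\item[A3:] The horizon obeys $T\leq\Gamma$, and $\Gamma^2-|x|^2$ is one of the polynomials describing the state set $X$. If $[u_0,u_1]$ is the $i$-th side of $\Omega_\ell$, then
\[
((C_\ell x)_i-u_0)(u_1-(C_\ell x)_i)\in\Sigma[X]_{\leq4}.
\]
\item[A4:] The set $X_0$ is nonempty and is described by concave polynomials of degree at most two, one of which is $\Gamma^2-|x|^2$. Trajectories from $X_0$ stay in $X$ during $[0,T]$.
\item[A5:] The cost is $p(x)=b\cdot x+x^\top Qx$ with $|b|\leq\Gamma$ and $Q=Q^\top$. One of the following holds:
\begin{itemize}
\item[(a)] $\|Q\|_F\leq\Gamma$.
\item[(b)] $\|Q\|\leq\Gamma$, and $X_0$ is a ball of radius $r_0\geq1/\Gamma$ whose description includes $r_0^2-|x-c|^2$.
\end{itemize}
\end{itemize}

\begin{rmk}
Assumption A4 admits polytopes, boxes, intersections of ellipsoids, and sets with empty interior. The number of constraints is unrestricted. The matrices $A,B_\ell,C_\ell$ may be dense.
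\end{rmk}

\subsection{SOS Program}

The following is the degree-$k$ program of \cite{miller}.

\begin{prob}
\label{prob:sos}
Find the infimum $d_k^*$ of $\gamma$ over polynomials $v,q_1,\ldots,q_L$ in $(t,x)$ of degree at most $2k$ such that
\begin{subequations}
\label{eq:sos}
\begin{align}
\gamma-v(0,x)&\in\Sigma[X_0]_{\leq2k}\label{eq:init}\\
v-p&\in\Sigma[[0,T]\times X]_{\leq2k}\label{eq:cost}\\
-\Lie_{f_0}v-\textstyle\sum_\ell q_\ell&\in\Sigma[[0,T]\times X]_{\leq2k}\label{eq:lie}\\
\forall\ell:\ D_\ell q_\ell-N_\ell\cdot\nabla_xv&\in\Sigma[[0,T]\times X]_{\leq2k+2s}.\label{eq:rat}
\end{align}
\end{subequations}
\end{prob}

Degrees are counted slightly differently in \cite{miller}, which does not affect our results. Every summand in our certificates has degree at most $2k$, and our lower bounds hold whenever all degrees are $O(k)$.

\subsection{Convergence Rate}

\begin{thm}
\label{thm:upper}
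There are constants $K_*$ and $k_*$, depending only on $(s,\Gamma)$, such that under A1--A5 and for all $k\geq k_*$,
\begin{equation}
0\leq d_k^*-P^*\leq\frac{\exp\big(K_*(\log\log k)^2\big)}{\sqrt k}.
\end{equation}
\end{thm}
\begin{proof}
See Sections \ref{sec:flow}--\ref{sec:cert}.
\end{proof}

\begin{thm}
\label{thm:lower}
Let $s\geq2$ and $\Gamma\geq40$. There is an absolute constant $c_*>0$ such that, for every $k\geq1$, the following instances with $n=O(k)$ exist.
\begin{itemize}
\item[(i)] An instance satisfying A1--A5, with $Q=0$, for which $d_k^*-P^*\geq c_*/\sqrt k$.
\item[(ii)] An instance satisfying A1--A4, with $X_0$ a box and $p=x^\top Qx$, $\|Q\|\leq\Gamma$, for which $d_k^*-P^*\geq8/5$.
\end{itemize}
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

For such $(s,\Gamma)$, the supremum of $d_k^*-P^*$ over all instances satisfying A1--A5 is thus $k^{-1/2+o(1)}$. Part (ii) shows that the two alternatives in A5 cannot be merged.

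\subsection{Computational Complexity}

Let $N_g$ be the number of polynomials describing $X_0$ and $X$. Program \eqref{eq:sos} has $O((L+1)N_g)$ Gram matrices, each of size at most $(n+2)^{k+s}$. Theorem \ref{thm:upper} therefore gives the following.

\begin{cor}
Under A1--A5, an upper bound within $\eps$ of $P^*$ is given by an SDP with $O((L+1)N_g)$ blocks of size at most $(n+2)^{\eps^{-2-o(1)}}$.
\end{cor}

By comparison, clearing the product of $L\geq n$ nonconstant denominators, as in \cite[Appendix II]{miller}, produces a block of size exponential in $n$ already at the first degree. Our constants grow quickly with $\Gamma$, so the theorem describes scaling and does not prescribe a practical degree.

\section{Polynomial Approximation of the Flow}
\label{sec:flow}

Assume A1--A5 from now on. Let $\eps>0$ be sufficiently small in terms of $(s,\Gamma)$, and set
\[
\rho=2\Gamma,\qquad\delta=\eps^{13},\qquad\kappa=\exp\big((\log\log(1/\eps))^2\big).
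\]
Note that $\log(1/\eps)\leq\kappa$ and $\kappa^{O(1)}=\eps^{-o(1)}$.

\subsection{Certified Bounds}

Turning a pointwise bound into an SOS certificate can cost a degree that depends on $n$. We avoid this cost by using only operations that preserve certificates.

\begin{defn}
The sets $\B(K,e)$, for $K>0$ and integers $e\geq0$, are the smallest sets of matrix polynomials in $(\tau,x)$ that increase with $K$ and $e$ and obey these rules:
\begin{itemize}
\item[R1:] Constant matrices of norm at most $K$ lie in $\B(K,0)$. The scalar $\tau$ and the column $x$ lie in $\B(\rho,1)$.
\item[R2:] $\B(K,e)\,\B(K',e')\subseteq\B(KK',e+e')$.
\item[R3:] $\B(K,e)+\B(K',e)\subseteq\B(K+K',e)$.
\item[R4:] A block-diagonal matrix with blocks in $\B(K,e)$ lies in $\B(K,e)$.
\item[R5:] If $u\in\B(K,e)$ is scalar, and a univariate polynomial $h$ of degree at most $j$ has $|h|\leq K'$ on $[-K,K]$, then $h(u)\in\B(K',je)$.
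\end{itemize}
The sets $\Bh(K,e)\supseteq\B(K,e)$ are defined likewise, with the row $x^\top$ added to R1. They are closed under transposition.
\end{defn}

Members have degree at most $e$. Both families are stable when $\tau$ is replaced by $\theta\tau$ with $\theta\in[0,1]$, or by a constant in $[-\rho,\rho]$. By F2, rule R3 extends to integrals.

In particular, let $\V_iu=\int_0^\tau M_iu\,d\tau'$ with $M_i\in\B(K,e)$, and let $u\in\B(K',e')$. A $j$-fold iterate is $\tau^j$ times an integral over a simplex of volume $1/j!$. Hence
\begin{equation}
\label{eq:volterra}
\V_j\cdots\V_1u\in\B\big(K'(\rho K)^j/j!,\ e'+j(e+1)\big).
\end{equation}

\begin{lem}
\label{lem:cert}
Let $\tau$ be a constant or an affine function of $t$, and suppose that $\rho^2-|x|^2$ and $\rho^2-\tau^2$ lie in $\Sigma[\K]_{\leq2}$. For $M\in\Bh(K,e)$ and every polynomial vector $z$,
\[
K^2|z|^2-|Mz|^2\in\Sigma[\K]_{\leq2(e+\deg z)}.
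\]
If $M$ is scalar, then also $K\pm M\in\Sigma[\K]_{\leq2e}$.
\end{lem}
\begin{proof}
We argue by induction over the rules. For R1, use the hypothesis and the fact that $|x|^2|z|^2-(x\cdot z)^2$ is SOS. For R2, the required polynomial is
\[
K^2\big(K'^2|z|^2-|M'z|^2\big)+\big(K^2|M'z|^2-|MM'z|^2\big).
\]
For R3, put $\lambda=K'/K$. The required polynomial is
\begin{multline*}
(1+\lambda)(K^2|z|^2-|Mz|^2)+\lambda^{-1}|\lambda Mz-M'z|^2\\
+(1+\lambda^{-1})(K'^2|z|^2-|M'z|^2).
\end{multline*}
For R4, sum over the blocks. For R5, apply F1 to $K'^2-h^2$. The last claim follows from $2K(K\pm M)=(K\pm M)^2+(K^2-M^2)$.
\end{proof}

\begin{lem}
\label{lem:markov}
If $M\in\B(K,e)$, then the matrix $M_x=[\partial_{x_1}M,\ldots,\partial_{x_n}M]$ lies in $\B(e^2K,e)$, or vanishes if $e=0$.
\end{lem}
\begin{proof}
Again use induction. Rules R1 and R3 are immediate, and R4 holds after permuting columns. For R2, use $(MM')_x=M_x(I_n\otimes M')+MM'_x$ and $e^2+e'^2\leq(e+e')^2$. For R5, use $h(u)_x=h'(u)u_x$ and Markov's inequality $|h'|\leq j^2K'/K$.
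\end{proof}

\subsection{The Vector Field}

Let $\mathbf B$ have block columns $\sqrt{w_\ell}B_\ell$, and let $\mathbf C$ have block rows $\sqrt{w_\ell}C_\ell$. Both have norm at most $\sqrt\Gamma$.

By A2, $\alpha_\ell/\beta_\ell$ is holomorphic and $O(1)$ on a complex neighborhood of $\Omega_\ell$ whose width depends only on $(s,\Gamma)$. Multiply it by a Gevrey cutoff of order two that is supported in this neighborhood and equals one near $\Omega_\ell$ \cite[Sections 1.3--1.4]{hormander}. The derivatives of order $j$ of the product $\phi_\ell$ are at most $O(1)^{j+1}(j!)^2$. Consequently
\begin{equation}
\label{eq:fourier}
\phi_\ell(y)=\int\hat\phi_\ell(\xi)e^{i\xi\cdot y}d\xi,\quad|\hat\phi_\ell(\xi)|\leq K_0e^{-\sqrt{|\xi|}/K_0},
\end{equation}
with $K_0=O(1)$. The field
\[
\tilde f(x)=a+Ax+\textstyle\sum_\ell w_\ell B_\ell\phi_\ell(C_\ell x)
\]
equals $f$ on $X$. Its Jacobian $A+\mathbf B\diag(\phi'_\ell)\mathbf C$ is $O(1)$ on all of $\R^n$.

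\begin{lem}
\label{lem:field}
There is $K=O(1)$, $K\geq\Gamma$, with the following property. For every $R\geq1$ there are polynomial maps $\psi_\ell$ of degree at most $J=O(R\log^2(1/\delta))$ such that $\psi_\ell(0)=0$ and $\|\psi_\ell'-\phi_\ell'\|\leq\delta$ on the ball of radius $R$. The field
\[
g(x)=a+Ax+\textstyle\sum_\ell w_\ell B_\ell\psi_\ell(C_\ell x)
\]
satisfies the following whenever $y$ and $y+z$ lie in $\B(R,e)$.
\begin{itemize}
\item[(i)] $g'(y)\in\B(K,Je)$.
\item[(ii)] There are vectors $H_{\ell ij}\in\B(K,Je)$ such that
\begin{multline}
\label{eq:rem}
g(y+z)-g(y)-g'(y)z\\
=\textstyle\sum_\ell w_\ell B_\ell\sum_{i,j=1}^sH_{\ell ij}(C_\ell z)_i(C_\ell z)_j.
\end{multline}
\item[(iii)] If $z\in\B(\eta,e)$, then \eqref{eq:rem} lies in $\B(K\eta^2,(J+2)e)$.
\end{itemize}
\end{lem}
\begin{proof}
Define the real polynomial map
\[
\psi_\ell(y)=\int_{|\xi|\leq\Xi}\hat\phi_\ell(\xi)\sum_{j=1}^J\frac{(i\xi\cdot y)^j}{j!}\,d\xi.
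\]
By \eqref{eq:fourier}, some $\Xi=O(\log^2(1/\delta))$ makes the omitted frequencies contribute at most $\delta/2$ to $\phi'_\ell$. Choose $J=O(R\log^2(1/\delta))$ so that the Taylor polynomials of $e^{iu}$ of degrees $J-1$ and $J-2$ are within a sufficiently small multiple of $\delta$ of $e^{iu}$ on $|u|\leq R\Xi$. This gives the approximation claim, and these Taylor polynomials have modulus at most $2$ there.

Since $\xi\cdot C_\ell y\in\B(R\Xi,e)$, rule R5 and integration place every first and second partial derivative of $\psi_\ell$, evaluated at $C_\ell y$, in $\B(K',Je)$. Here $K'=O(\int(1+|\xi|^2)|\hat\phi_\ell|)=O(1)$ does not depend on $R$.

Now (i) follows from $g'(y)=A+\mathbf B\diag(\psi_\ell'(C_\ell y))\mathbf C$. Taylor's formula with integral remainder gives (ii), because $y+\theta z\in\B(R,e)$ for $\theta\in[0,1]$. For (iii), write \eqref{eq:rem} as $\mathbf B\diag(H_\ell)\mathbf Cz$, where the $j$-th column of $H_\ell$ is $\sum_iH_{\ell ij}(C_\ell z)_i$, and enlarge $K$.
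\end{proof}

\subsection{The Flow}

We abbreviate $\B(K,\kappa^{O(1)})$ to $\B(K)$, and likewise for $\Bh$. Picard iteration alone would give a degree that is a power of $1/\eps$. Newton iteration keeps the degree at $\kappa^{O(1)}$.

\begin{lem}
\label{lem:flow}
There is $R=O(1)$, $R\geq\Gamma\sqrt s$, such that for the corresponding field $g$ some polynomial map $\Phi(\tau,x)$ satisfies $\Phi(0,x)=x$ and
\begin{gather}
\Phi\in\B(R),\quad\partial_\tau\Phi\in\B(O(1)),\quad\Phi_x\in\B(\kappa^{O(1)}),\label{eq:flow1}\\
\partial_\tau\Phi-g(\Phi)\in\B(\delta),\label{eq:flow2}\\
\partial_\tau\Phi-\Phi_x\,g(x)\in\B(\kappa^{O(1)}\delta).\label{eq:flow3}
\end{gather}
\end{lem}
\begin{proof}
Take $K$ from Lemma \ref{lem:field}, and put
\[
R_0=\rho+\rho K(1+\rho)e^{\rho K},\qquad R=R_0+1+\Gamma\sqrt s.
\]
Fix $m=O(\log(1/\delta))$ with $(\rho K)^m/m!\leq\delta$. We call $\partial_\tau\Phi-g(\Phi)$ the residual of $\Phi$.

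\emph{Picard steps.} Let $\Phi_0=x$ and $\Phi_{j+1}=x+\int_0^\tau g(\Phi_j)$. The differences $\Delta_j=\Phi_{j+1}-\Phi_j$ satisfy $\Delta_0=\tau g(x)$ and $\Delta_j=\int_0^\tau M_j\Delta_{j-1}$, where $M_j$ is the average of $g'$ on the segment from $\Phi_{j-1}$ to $\Phi_j$. Also $g(x)=a+\int_0^1g'(\theta x)x\,d\theta$. Induction using \eqref{eq:volterra} gives
\[
\Delta_j\in\B\big(\rho K(1+\rho)(\rho K)^j/j!,\,\cdot\big),\qquad\Phi_j\in\B(R_0,\cdot).
\]
The residual of $\Phi_{j+1}$ is $-M_{j+1}\Delta_j$. For any constant $\eta_0>0$ depending only on $(s,\Gamma)$, the residual therefore lies in $\B(\eta_0,J^{O(1)})$ after $O(1)$ steps.

\emph{Newton steps.} Suppose that $\Phi\in\B(R,e)$ has residual $r\in\B(\eta,e)$ with $\eta\geq\delta$. Set
\[
\V u=\int_0^\tau g'(\Phi)u,\qquad z=-\sum_{j=0}^m\V^j\!\int_0^\tau r.
\]
Then $z(0,x)=0$ and $z\in\B(\rho e^{\rho K}\eta,O(mJe))$. The residual of $\Phi+z$ is
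\[
g'(\Phi)\V^m\!\int_0^\tau r-\big[g(\Phi+z)-g(\Phi)-g'(\Phi)z\big].
\]
Provided that $\Phi+z\in\B(R,\cdot)$, this lies in $\B(K_1\eta^2,O(mJ^2e))$ with $K_1=O(1)$.

Choose $\eta_0$ with $K_1\eta_0\leq1/2$ and $2\rho e^{\rho K}\eta_0\leq1$. The bounds on all corrections then sum to at most one, so the proviso always holds. The residual reaches $\delta$ in $O(\log\log(1/\delta))$ steps. Each step multiplies the degree by a fixed power of $\log(1/\delta)$, so the final degree is $\kappa^{O(1)}$. This proves \eqref{eq:flow2}, and \eqref{eq:flow1} follows with Lemma \ref{lem:markov}.

\emph{Transport identity.} Let $r$ be the final residual and $u=g(\Phi)-\Phi_xg(x)$. Then $u(0,x)=0$ and
\[
\partial_\tau u=g'(\Phi)u+r_1,\qquad r_1=g'(\Phi)r-r_xg(x).
\]
Lemma \ref{lem:markov} gives $u\in\B(\kappa^{O(1)})$ and $r_1\in\B(\kappa^{O(1)}\delta)$. Iterating the integral equation yields $u=\V^mu+\sum_{j<m}\V^j\int_0^\tau r_1$. Hence $u\in\B(\kappa^{O(1)}\delta)$ by \eqref{eq:volterra}. The left side of \eqref{eq:flow3} is $r+u$.
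\end{proof}

\section{Conditioning and Rounding}
\label{sec:round}

This section bounds the cost at one fixed time by a certificate on $X_0$. All polynomials here depend on $x$ alone.

\subsection{Conditioning}

Let $\Qc_e$ be the cone of degree $2e$ for the ball described by the single inequality $\rho^2-|x|^2\geq0$. Then $\Qc_e\subseteq\Sigma[X_0]_{\leq2e}$. Because there is only one generator, $\Qc_e\Qc_{e'}\subseteq\Qc_{e+e'}$.

A \emph{frame} is a finite family of weights $\omega_\ell>0$ and matrices $G_\ell$ with $s$ rows, such that $\|G_\ell\|\leq1$ and $\sum_\ell\omega_\ell G_\ell^\top G_\ell\preceq I$. For symmetric $\Lambda$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:frame}
\textstyle\sum_\ell\omega_\ell(\tr G_\ell\Lambda G_\ell^\top)^2\leq s\sum_\ell\omega_\ell\|G_\ell\Lambda\|_F^2\leq s\|\Lambda\|_F^2.
\end{equation}
Given a polynomial vector $Y$ and a pseudo-expectation $\E$, put $Z=\allowbreak Y-\E Y$ and define the \emph{defect}
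\begin{equation}
\label{eq:defect}
\eta(\E)=\|\E ZZ^\top\|_F^2+\sup_{\text{frames}}\ \textstyle\sum_\ell\omega_\ell\,\E|G_\ell Z|^4.
\end{equation}

\begin{lem}
\label{lem:cond}
Let $\deg Y\leq e$, $1-|Y|^2\in\Qc_e$, and let $M\geq2$ be an integer. Let $\E$ be a pseudo-expectation on $X_0$ whose order $k$ is at least a sufficiently large absolute multiple of $Me\log(1/\delta)$. On polynomials of degree at most $2(k-Me)$, $\E$ is a finite convex combination $\sum_i\pi_i\E_i$ of pseudo-expectations on the ball, with the following properties.
\begin{itemize}
\item[(i)] $\sum_i\pi_i\,\eta(\E_i)=O(M^{-1}\log M)$.
\item[(ii)] If $-h\in\Sigma[X_0]_{\leq2}$ and $H+h\in\Qc_1$ with $H>0$, then $\E_ih\leq H((1+\delta)^M-1)$ for all $i$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{One split.} Let $\E$ for now be any pseudo-expectation on the ball of order $k'\geq3e$, and let $\Lambda=\E ZZ^\top$. Then $|\E Y|\leq1$, $\tr\Lambda\leq1$, and $4-|Z|^2\in\Qc_e$. The supremum in \eqref{eq:defect} is therefore at most $4$. Choose a frame that attains at least half of it.

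Let $N$ be the length of $Y$. Let $\xi$ range over the $2^N$ vectors with coordinates $\pm1$ in an orthonormal eigenbasis of $\Lambda$. Define
\[
\sigma_\xi=\frac{(1+\xi\cdot Z)^2}{20\cdot2^N},\quad\sigma_\ell=\frac{\omega_\ell|G_\ell Z|^2}{16},\quad\sigma_0=1-u,
\]
where $u=\sum_\xi\sigma_\xi+\sum_\ell\sigma_\ell$. Since $\sum_\xi\sigma_\xi=(1+|Z|^2)/20$, the SOS polynomial $u$ satisfies $\frac12-u\in\Qc_e$. Thus the $\sigma_i$ lie in $\Qc_e$ and sum to one.

Put $\pi_i=\E\sigma_i$ and $\E_iq=\E(\sigma_iq)/\pi_i$. Indices with $\pi_i=0$ may be discarded, since F3 then gives $\E(\sigma_iq)=0$ for $\deg q\leq2(k'-e)$. Each $\E_i$ is a pseudo-expectation on the ball of order $k'-e$, and $\E=\sum_i\pi_i\E_i$ at that order.

\emph{Potential.} Let $\mu=1/M$, $\hat Y=(1,Y)$, and $S=\E\hat Y\hat Y^\top$. Define
\begin{gather*}
\mathcal P(\E)=|\E Y|^2+\tr\varphi(S),\\
\varphi(\lambda)=(\lambda+\mu)\log(1+\lambda/\mu)-\lambda.
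\end{gather*}
We have $\tr S\leq2$ and $0\leq\varphi(\lambda)\leq\lambda\log(1+\lambda/\mu)$. Hence, whatever the value of $N$,
\begin{equation}
\label{eq:range}
0\leq\mathcal P(\E)\leq1+2\log(1+2M).
\end{equation}
The increase $\sum_i\pi_i\mathcal P(\E_i)-\mathcal P(\E)$ equals $I_1+I_2$, where
\[
\textstyle I_1=\sum_i\pi_i|\E_iZ|^2,\qquad I_2=\sum_i\pi_i\,\mathcal D(W_i,W).
\]
Here $W=S+\mu I$, $W_i=\E_i\hat Y\hat Y^\top+\mu I$, and
\[
\mathcal D(W_i,W)=\tr(W_i\log W_i-W_i\log W-W_i+W).
\]
Expanding in the eigenbases of $W_i$ and $W$, the scalar inequality $a\log(a/b)-a+b\geq(\sqrt a-\sqrt b)^2$ gives
\begin{equation}
\label{eq:hell}
\mathcal D(W_i,W)\geq\|W_i^{1/2}-W^{1/2}\|_F^2.
\end{equation}

\emph{Covariance.} Terms that are odd in $\xi$ cancel on summation, and $|\Lambda\xi|=\|\Lambda\|_F$. Therefore
\[
\textstyle\sum_\xi\pi_\xi(\E_\xi Z)\cdot\Lambda\xi=\sum_\xi\E(\sigma_\xi Z)\cdot\Lambda\xi=\|\Lambda\|_F^2/10.
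\]
Cauchy--Schwarz yields $\|\Lambda\|_F^2\leq100I_1$.

\emph{Fourth moments.} Write $G_\ell Z=\hat G_\ell\hat Y$, where $\|\hat G_\ell\|^2\leq2$ and $\|\hat G_\ell\|_F^2\leq2s$. Put $V_\ell=|G_\ell Z|^2$. By \eqref{eq:hell},
\begin{align*}
\E_\ell V_\ell&\leq\|\hat G_\ell W_\ell^{1/2}\|_F^2\leq2\|\hat G_\ell W^{1/2}\|_F^2+4\mathcal D(W_\ell,W)\\
&\leq2\E V_\ell+4s\mu+4\mathcal D(W_\ell,W).
\end{align*}
Multiply by $\pi_\ell=\omega_\ell\E V_\ell/16$, sum over $\ell$, and use \eqref{eq:frame}:
\[
\textstyle\frac1{16}\sum_\ell\omega_\ell\,\E(V_\ell^2)\leq\frac s8\|\Lambda\|_F^2+4s\mu+4I_2.
\]
The two estimates show that $\eta(\E)=O(I_1+I_2+1/M)$.

\emph{Iteration.} Starting from the given $\E$, split every resulting functional again, for $M$ levels. By \eqref{eq:range}, the average increase of $\mathcal P$ is $O(M^{-1}\log M)$ at some level. The functionals that are split at this level satisfy (i).

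\emph{Initial constraints.} Each of these functionals has the form $\E_iq=\E(\sigma q)/\E\sigma$. The weight $\sigma$ is a product of at most $M$ factors, each either SOS or of the form $1-u$ above. The Taylor polynomial $\vartheta$ of $\sqrt{1-u}$ of a suitable degree $O(\log(1/\delta))$ satisfies
\[
1-u\leq\vartheta(u)^2\leq(1+\delta)(1-u)\quad\text{on }[0,\tfrac12].
\]
By F1, both inequalities have certificates in the ball cones. Replace each factor $1-u$ of $\sigma$ by $\vartheta(u)^2$ to obtain an SOS polynomial $\tilde\sigma$. Telescoping the products places $\tilde\sigma-\sigma$ and $(1+\delta)^M\sigma-\tilde\sigma$ in $\Qc_{O(Me\log(1/\delta))}$. Since $\tilde\sigma$ is SOS, $\E(\tilde\sigma h)\leq0$. Hence
\[
\E(\sigma(H+h))\leq\E(\tilde\sigma(H+h))\leq H\,\E\tilde\sigma\leq H(1+\delta)^M\E\sigma,
\]
which proves (ii).
\end{proof}

\subsection{Rounding to a Trajectory}

\begin{prop}
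\label{prop:static}
There are $\gamma_0=P^*+O(\eps)$ and $k_0=\eps^{-2}\kappa^{O(1)}$ such that, for every $\tau\in[0,T+\eps]$,
\[
\gamma_0-p(\Phi(\tau,x))\in\Sigma[X_0]_{\leq2k_0}.
\]
\end{prop}
\begin{proof}
Fix $\tau$ and write $y_\theta=\Phi(\theta\tau,x)$ for $\theta\in[0,1]$. By F3, it suffices to prove $\E p(y_1)\leq P^*+O(\eps)$ for every pseudo-expectation $\E$ of order $k_0$ on $X_0$.

\emph{Conditioning the whole path.} Expand $\partial_\theta y_\theta$ in the orthonormal Legendre basis on $[0,1]$. Let $Y$ consist of $x$ and the finitely many coefficient vectors, all divided by a constant $K_2$. Then
\[
K_2^2|Y|^2=|x|^2+\int_0^1|\partial_\theta y_\theta|^2d\theta.
\]
By \eqref{eq:flow1} and Lemma \ref{lem:cert}, some $K_2=O(1)$ gives $1-|Y|^2\in\Qc_e$ with $e=\kappa^{O(1)}$. Since $y_\theta=x+\int_0^\theta\partial_{\theta'}y_{\theta'}\,d\theta'$, each $y_\theta$ is the image of $Y$ under a linear map of norm at most $2K_2$.

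Apply Lemma \ref{lem:cond} with $M=\lceil\eps^{-2}\log(1/\eps)\rceil$. Then $\sum_i\pi_i\sqrt{\eta(\E_i)}=O(\eps)$ and $(1+\delta)^M-1=O(\eps)$. It remains to show, for each $i$, that
\begin{equation}
\label{eq:goal}
\E_ip(y_1)\leq P^*+O(\nu),\qquad\nu=\sqrt{\eta(\E_i)}+\eps.
\end{equation}
All polynomials below have degree $\kappa^{O(1)}$, which is within the order of $\E_i$ for a suitable $k_0$.

\emph{Linearization.} Put $m_\theta=\E_iy_\theta$, $z_\theta=y_\theta-m_\theta$, and $\Lambda_\theta=\E_iz_\theta z_\theta^\top$. We use the seminorm $\|u\|_i=(\E_i|u|^2)^{1/2}$, which dominates $|\E_iu|$. In particular $|m_\theta|,\|z_\theta\|_i\leq R$. The matrices $C_\ell$, composed with the map $Y\mapsto y_\theta/(2K_2)$, form a frame with weights $w_\ell/\Gamma$. Thus, for every $\theta$,
\begin{equation}
\label{eq:small}
\|\Lambda_\theta\|_F=O(\nu),\qquad\textstyle\sum_\ell w_\ell\E_i|C_\ell z_\theta|^4=O(\nu^2).
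\end{equation}
Expand $g(y_\theta)$ about $m_\theta$ using \eqref{eq:rem}. By $\|\mathbf B\|^2\leq\Gamma$, Lemma \ref{lem:cert}, and \eqref{eq:small}, the remainder has seminorm $O(\nu)$. Also $g$ and $g'$ are within $O(\delta)$ of $\tilde f$ and $\tilde f'$ at $m_\theta$. With \eqref{eq:flow2}, we obtain
\begin{equation}
\label{eq:lin}
\partial_\theta y_\theta=\tau\tilde f(m_\theta)+\tau\tilde f'(m_\theta)z_\theta+r_\theta,\quad\|r_\theta\|_i=O(\nu).
\end{equation}
Let $U_\theta$ solve $\partial_\theta U_\theta=\tau\tilde f'(m_\theta)U_\theta$ with $U_0=I$. Both $U_\theta$ and its inverse have norm $O(1)$. Apply $\E_i$ to \eqref{eq:lin}, and apply variation of constants to the centered equation. This gives
\begin{equation}
\label{eq:mean}
|\partial_\theta m_\theta-\tau\tilde f(m_\theta)|=O(\nu),\quad\|z_1-U_1z_0\|_i=O(\nu).
\end{equation}

We now choose a genuine centered random vector $\zeta$, with expectation denoted by $\Ex$, and set $\chi_\theta=m_\theta+U_\theta\zeta$. We will verify that
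\begin{subequations}
\label{eq:three}
\begin{align}
\dist(\chi_0,X_0)&=O(\eps),\label{eq:r1}\\
\Ex p(\chi_1)&=\E_ip(y_1)+O(\nu),\label{eq:r2}\\
\Ex|\partial_\theta\chi_\theta-\tau\tilde f(\chi_\theta)|&=O(\nu).\label{eq:r3}
\end{align}
\end{subequations}
Note that $\E_ip(y_1)=p(m_1)+\tr Q\Lambda_1$.

\emph{Case A5(a).} Take $\zeta=0$. Then \eqref{eq:r2} follows from $|\tr Q\Lambda_1|\leq\Gamma\|\Lambda_1\|_F$, and \eqref{eq:r3} from \eqref{eq:mean}.

Suppose that $m_0\notin X_0$. Let $\bar x$ be the nearest point of $X_0$, and put
\[
h(x)=\frac{m_0-\bar x}{|m_0-\bar x|}\cdot(x-\bar x)-\eps.
\]
This function is negative on the convex set $X_0=\{g_j\geq0\}$. The minimax theorem gives $\lambda_j\geq0$ with $h+\sum_j\lambda_jg_j\leq0$ on $\{|x|\leq\Gamma\}$. Slater's condition for this ball supplies one more multiplier, after which the inequality holds on $\R^n$. Nonnegative quadratics are SOS, so $-h\in\Sigma[X_0]_{\leq2}$. Lemma \ref{lem:cond}(ii) with $H=O(1)$ now gives $|m_0-\bar x|-\eps=\E_ih\leq O(\eps)$, which is \eqref{eq:r1}.

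\emph{Case A5(b).} Let $\Pi$ be the orthogonal projection onto $(m_0-c)^\perp$, with spectral decomposition $\Pi\Lambda_0\Pi=\sum_j\lambda_ju_ju_j^\top$. Take $\zeta=\sum_j\pm\sqrt{\lambda_j}u_j$ with independent uniform signs. For every choice of signs,
\[
|\chi_0-c|^2=|m_0-c|^2+\tr\Pi\Lambda_0\Pi\leq\E_i|x-c|^2.
\]
By Lemma \ref{lem:cond}(ii), the right side is at most $r_0^2+O(\eps)$. Since $r_0\geq1/\Gamma$, this proves \eqref{eq:r1}.

By \eqref{eq:mean}, $\tr Q\Lambda_1=\tr QU_1\Lambda_0U_1^\top+O(\nu)$. The matrix $\Lambda_0-\Pi\Lambda_0\Pi$ has rank at most two and norm $O(\nu)$. Replacing $\Lambda_0$ by $\Ex\zeta\zeta^\top=\Pi\Lambda_0\Pi$ therefore costs $O(\nu)$, which proves \eqref{eq:r2}.

The second derivatives of $\phi_\ell$ are $O(1)$, and sums with random signs satisfy $\Ex|G\zeta|^4\leq3(\Ex|G\zeta|^2)^2$. With \eqref{eq:frame}, this gives
\begin{multline*}
\Ex|\tilde f(\chi_\theta)-\tilde f(m_\theta)-\tilde f'(m_\theta)U_\theta\zeta|^2\\
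=O\big(\textstyle\sum_\ell w_\ell\Ex|C_\ell U_\theta\zeta|^4\big)=O(\|\Lambda_0\|_F^2)=O(\nu^2).
\end{multline*}
Together with \eqref{eq:mean}, this proves \eqref{eq:r3}.

\emph{Conclusion in both cases.} Let $x_0$ be the point of $X_0$ nearest to $\chi_0$, and let $t^*=\min(\tau,T)$. By A4, $x(\cdot\mid x_0)$ is also a trajectory of $\tilde f$ on $[0,T]$. Gr\"onwall's inequality, \eqref{eq:r1}, \eqref{eq:r3}, and $\tau-t^*\leq\eps$ give
\[
\Ex|\chi_1-x(t^*\mid x_0)|=O(\nu).
\]
Both points have norm $O(1)$, and $p$ has Lipschitz constant $O(1)$ on that region. Therefore $\Ex p(\chi_1)\leq P^*+O(\nu)$, and \eqref{eq:goal} follows from \eqref{eq:r2}.
\end{proof}

\section{Construction of the Auxiliary Function}
\label{sec:cert}

We now prove Theorem \ref{thm:upper}. Every polynomial and certificate in this section has degree at most $\eps^{-2}\kappa^{O(1)}$, and we suppress this bound from the notation. Write $\Sc$ for the cone $\Sigma[[0,T]\times X]$ at such a degree. Lemma \ref{lem:cert} applies to $\Sc$ with $\tau=T+\eps-t$, and with any constant $\tau\in[0,T+\eps]$.

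Put $F(\tau,x)=p(\Phi(\tau,x))-\gamma_0$. Then $F\in\Bh(H,\kappa^{O(1)})$ for some $H=O(1)$. Jackson's theorem for functions of H\"older exponent $1/2$ provides a polynomial $\Theta$ of degree $O(\eps^{-2})$ with
\[
0\leq\Theta(u)-\sqrt{\max(u,0)}\leq\eps\quad\text{on }[-H,H].
\]
The square $\Psi=\Theta^2$ satisfies $\Psi(u)\geq u$ on $[-H,H]$ and $\Psi\leq\eps^2$ on $[-H,0]$. Markov's inequality gives $|\Psi'|=O(\eps^{-4})$ on $[-H,H]$.

For a sufficiently large constant $\lambda=O(1)$, $\lambda\geq2$, define
\begin{align}
v&=\gamma_0+\lambda\eps(1+T-t)+\frac1\eps\int_0^{T+\eps-t}\!\!\Psi(F(\tau,x))\,d\tau,\label{eq:v}\\
q_\ell&=w_\ell\big[\psi_\ell(C_\ell x)\cdot u_\ell+\eps^{12}(|C_\ell x|^2+|u_\ell|^2)\big],\label{eq:q}
\end{align}
where $u_\ell=B_\ell^\top\nabla_xv$.

\subsection{Initial and Cost Constraints}

Fix $\tau\in[0,T+\eps]$. Both $-F$ and $H+F$ lie in $\Sigma[X_0]$, by Proposition \ref{prop:static} and Lemma \ref{lem:cert}. Applying F1 on $[-H,0]$ gives $\eps^2-\Psi(F)\in\Sigma[X_0]$. The degree of this certificate is at most $2k_0+O(\deg\Psi\cdot\deg F)$, so the two large degrees add. Integration over $\tau$ proves \eqref{eq:init} with
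\[
\gamma=\gamma_0+\lambda\eps(1+T)+\eps(T+\eps)=P^*+O(\eps).
\]

For \eqref{eq:cost}, split the integral in \eqref{eq:v} at $\tau=\eps$. The part beyond $\eps$ is $T-t$ times an SOS polynomial, and so lies in $\Sc$. For constant $\tau\in[0,\eps]$, we have $\Psi(F)-F\in\Sc$ by F1, and $F(\tau,x)-F(0,x)\in\Bh(O(\eps))$ by \eqref{eq:flow1}. Since $F(0,x)=p-\gamma_0$, a large enough $\lambda$ gives
\[
\gamma_0+\lambda\eps+\Psi(F(\tau,x))-p\in\Sc.
\]
Averaging over $\tau\in[0,\eps]$ proves \eqref{eq:cost}.

\subsection{Lie Constraint}

Differentiating \eqref{eq:v} and using $\partial_\tau\Psi(F)=\Psi'(F)\partial_\tau F$ gives
\begin{multline*}
\Lie_gv=-\lambda\eps-\eps^{-1}\Psi(F(0,x))\\
-\frac1\eps\int_0^{T+\eps-t}\!\!\Psi'(F)\,(b+2Q\Phi)\cdot(\partial_\tau\Phi-\Phi_xg(x))\,d\tau.
\end{multline*}
By \eqref{eq:flow3}, the last term lies in $\Bh(\eps^{-5}\kappa^{O(1)}\delta)\subseteq\Bh(\eps)$. As $\Psi$ is a square, $-\Lie_gv-(\lambda-1)\eps\in\Sc$. Similarly,
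\[
\nabla_xv=\frac1\eps\int_0^{T+\eps-t}\Psi'(F)\,\Phi_x^\top(b+2Q\Phi)\,d\tau
\]
lies in $\Bh(\eps^{-5}\kappa^{O(1)})$. From \eqref{eq:q},
\[
\Lie_{f_0}v+\textstyle\sum_\ell q_\ell=\Lie_gv+\eps^{12}\big(|\mathbf Cx|^2+|\mathbf B^\top\nabla_xv|^2\big).
\]
The final term lies in $\Bh(\eps^2\kappa^{O(1)})\subseteq\Bh(\eps)$. Since $\lambda\geq2$, constraint \eqref{eq:lie} holds.

\subsection{Per-Rational Constraints}

Fix $\ell$, and write $y=C_\ell x$ and $u=u_\ell$. The left side of \eqref{eq:rat} is $w_\ell$ times
\begin{equation}
\label{eq:local}
(\beta_\ell\psi_\ell-\alpha_\ell)(y)\cdot u+\eps^{12}\beta_\ell(y)(|y|^2+|u|^2).
\end{equation}
The polynomial $\beta_\ell\psi_\ell-\alpha_\ell$ vanishes at $0$. It equals $\beta_\ell(\psi_\ell-\phi_\ell)$ on $\Omega_\ell$, so its Jacobian is $O(\delta)$ there. Averaging this Jacobian along the segment from $0$ to $y$ writes the polynomial as $G(y)y$, where the entries of $G$ have degree at most $J+s$ and are $O(\delta)$ on $\Omega_\ell$.

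Expand these entries in products $\mathcal T$ of Chebyshev polynomials adapted to $\Omega_\ell$. There are $O(J^s)$ coefficients, each $O(\delta)$, so their moduli sum to at most $\eps^{12}/\Gamma$. By A3, F1, and telescoping, $1-\mathcal T(y)^2\in\Sc$. Hence
\[
y_j^2+u_i^2\pm2\mathcal Ty_ju_i=(y_j\pm\mathcal Tu_i)^2+(1-\mathcal T^2)u_i^2\in\Sc.
\]
Summing over the expansion gives
\begin{equation}
\label{eq:local2}
u^\top G(y)y+\frac{\eps^{12}}{2\Gamma}(|y|^2+|u|^2)\in\Sc.
\end{equation}

It remains to certify $\beta_\ell-1/(2\Gamma)$ on $\Omega_\ell$ with degree $O(1)$. After rescaling $\Omega_\ell$ to $[-1,1]^s$, the possible denominators lie in a compact family of polynomials that are at least $1/\Gamma$ on the cube. Choose a finite $1/(4\Gamma)$-net of this family in the $\ell_1$ norm of coefficients. Putinar's theorem \cite{putinar} certifies $\beta-3/(4\Gamma)$ for each $\beta$ in the net. The polynomials $1\pm y^j$, for multi-indices of degree at most $s$, have certificates of degree $O(1)$ on the cube and absorb the distance to the net.

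By A3, it follows that $\beta_\ell(y)-1/(2\Gamma)\in\Sc$ with degree $O(1)$. Multiply this by the SOS polynomial $\eps^{12}(|y|^2+|u|^2)$ and add \eqref{eq:local2}. The result is \eqref{eq:local}, which proves \eqref{eq:rat}.

\subsection{Proof of Theorem \ref{thm:upper}}

For any feasible point of \eqref{eq:sos}, constraints \eqref{eq:lie} and \eqref{eq:rat} imply $\Lie_fv\leq0$ on $[0,T]\times X$. Thus $p\leq v\leq\gamma$ along trajectories, and $d_k^*\geq P^*$.

The construction above gives a constant $K_3=O(1)$ such that $d_k^*\leq P^*+O(\eps)$ whenever $\eps$ is small and $k\geq\eps^{-2}\kappa^{K_3}$. For large $k$, the choice
\[
\eps=k^{-1/2}\exp\big(K_3(\log\log k)^2/2\big)
\]
meets both conditions, since $1/\eps\leq k$. The theorem follows. \hfill$\blacksquare$

\section{Examples}
\label{sec:examples}

The following families satisfy A1--A5 with parameters that do not depend on $n$.

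\subsection{Michaelis--Menten Networks}

The two-species example of \cite{miller} belongs to the family \cite{blanchini}
\[
\dot z_i=-a_iz_i+\sum_{j=1}^n\frac{w_{ij}}{1+c_{ij}z_j},\qquad z\geq0.
\]
Suppose that the nonnegative parameters $a_i,c_{ij}$, the row and column sums of the nonnegative matrix $(w_{ij})$, and the coordinates of an equilibrium $z^*\geq0$ are uniformly bounded. Set $x=z-z^*$, and give the edge $\ell=(i,j)$ the data $w_\ell=w_{ij}$, $B_\ell=e_i$, and $C_\ell=e_j^\top$. Then A1 and A2 hold with $s=1$.

The orthant is invariant, and the field has a uniform Lipschitz constant there. For a fixed horizon, initial concentrations within a fixed Euclidean distance of $z^*$ therefore stay within a fixed ball. We take $X$ to be the intersection of this ball with the box $\prod_j[-z_j^*,\Gamma]$.

Theorem \ref{thm:upper} covers the peak concentration of any species from any such initial polytope. It also covers the peak energy $|z-z^*|^2$ from an initial ball of fixed radius inside the orthant. The graph is arbitrary, and $L$ may be as large as $n^2$.

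\subsection{Dense Networks with Uncertainty in Every State}

Let $|a_{ij}|\leq1$ and $\phi(y)=y/(1+y^2)$, and consider
\[
\dot z_i=-z_i+\phi\Big(\frac1n\sum_{j=1}^na_{ij}z_j\Big),\qquad z(0)\in[-1,1]^n.
\]
The cube is invariant. In the variable $x=z/\sqrt n$, this is \eqref{eq:form} with $w_i=1/n$, $B_i=\sqrt n\,e_i$, and $C_i=(a_{ij}/\sqrt n)_j$. Every cost $\frac1n\sum_ib_iz_i$ with $|b_i|\leq1$ satisfies A5(a). The required degree is thus independent of $n$, although each of the $n$ states has an uncertainty of order one.

\section{Conclusion}
\label{sec:conclusion}

Under A1--A5, the sum-of-rational hierarchy converges at a rate that is independent of the numbers of states and terms. Its worst-case error over this class is $k^{-1/2+o(1)}$ once $s\geq2$ and $\Gamma\geq40$. For these systems, the small size of the programs in \cite{miller} is therefore not offset by a degree that grows with the model.

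Several questions remain. We have not determined whether the factor $k^{o(1)}$ is necessary, or whether the exponent improves when only balls are allowed as initial sets. The proof also does not cover trajectories that leave the state set, or stiff families such as discretized diffusions, in which $\|A\|$ grows with $n$.

\appendices
\section{Proof of the Lower Bounds}

We use the following theorem of Grigoriev and Schoenebeck \cite{grigoriev,schoenebeck}. There are constants $c_1,c_2>0$ such that, for all large $N$, some system of $m\leq c_1N$ equations $b_e\xi_i\xi_j\xi_l=1$, each with three distinct indices and a sign $b_e$, has two properties.
\begin{itemize}
\item Every $\xi\in\{\pm1\}^N$ violates at least $2m/5$ equations.
\item There is a linear functional $\E$ on polynomials of degree at most $c_2N$ with $\E1=1$. It is nonnegative on squares, and it vanishes on all multiples, within this degree, of the polynomials $\xi_i^2-1$ and $b_e\xi_i\xi_j\xi_l-1$.
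\end{itemize}
Choose $N=O(k)$ large enough for all degrees below, and discard variables that occur in no equation.

\subsection{A Quadratic Form on a Box}

Introduce variables $\omega_i$ for the $\xi_i$, one variable $\omega_e$ for each equation, and a variable $\omega_0$. Their total number is $n_0=O(k)$. Let $\omega^{(e)}=(\omega_i,\omega_j,\omega_l,\omega_0,\omega_e)$, and define
\[
q(\omega)=\frac1m\sum_e\big[8|\omega^{(e)}|^2-(b_e\omega_i+\omega_j+\omega_l-\omega_0-2\omega_e)^2\big].
\]
By Cauchy--Schwarz, each bracket is a quadratic form between $0$ and $8|\omega^{(e)}|^2$. Thus $q$ is convex and even, and its maximum on the cube is attained at a vertex with $\omega_0=1$. A violated equation has $b_e\omega_i+\omega_j+\omega_l\in\{1,-3\}$, so the subtracted square is at least $4$. Consequently $q\leq40-8/5$ on the cube.

Now substitute
\[
\omega_0=1,\quad\omega_i=\xi_i,\quad\omega_e=(b_e\xi_i+\xi_j+\xi_l-1)/2.
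\]
Every subtracted square vanishes. Modulo the relations annihilated by $\E$, the product of any two of $b_e\xi_i,\xi_j,\xi_l$ equals the third, and hence $\omega_e^2=1$. These reductions use degree at most four. Therefore $\E q=40$.

For each of the $n_0$ variables, let $\pi_a$ be the number of vectors $\omega^{(e)}$ that contain $\omega_a$, divided by $5m$. Put $x_a=\sqrt{\pi_a}\,\omega_a$. Then $\sum_a\pi_a=1$, so the box $X_\square=\{x:\pi_a-x_a^2\geq0\ \forall a\}$ lies in the unit ball. Moreover $q=x^\top Q_0x$ with $0\preceq Q_0\preceq40I$. Under the substitution, $x_a^2=\pi_a$ and $|x|^2=1$ modulo the relations.

\subsection{Proof of Theorem \ref{thm:lower}}

In both parts, take $T=1$, let $X$ be the ball of radius $\Gamma$, and append its constraint to the description of $X_0$.

For (i), write $Q_0=\sum_{j=1}^{n_0}\lambda_ju_ju_j^\top$ with orthonormal $u_j$. Use the state $(x,z)\in\R^{2n_0}$ and the data
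\[
\dot x=0,\qquad\dot z_j=(u_j\cdot x)^2,\qquad p=n_0^{-1/2}\textstyle\sum_j\lambda_jz_j.
\]
Let $X_0=X_\square\times\{0\}$, with the second factor described by $-z_j^2\geq0$. The terms have $w_j=1$, $\beta_j=1$, and $\Omega_j=[-\Gamma,\Gamma]^s$, after padding $B_j$ and $C_j$ with zeros. Assumptions A1--A5 hold with $Q=0$. The cost at time $t$ is $t\,x^\top Q_0x/\sqrt{n_0}$, so
\[
P^*\leq(40-8/5)/\sqrt{n_0}.
\]

For $t\in[0,1]$, define $\E_t$ by substituting $z_j=t(u_j\cdot x)^2$ and $x=x(\xi)$, and then applying $\E$. The functional $\E_0$ is nonnegative on the truncated cone of $X_0$. Every $\E_t$ is nonnegative on the truncated cones of $[0,1]\times X$, since modulo the relations
\[
\Gamma^2-|x|^2-|z|^2=\Gamma^2-1-t^2+t^2\textstyle\sum_{i\neq j}(u_i\cdot x)^2(u_j\cdot x)^2.
\]
For a feasible point of \eqref{eq:sos}, adding \eqref{eq:lie} to all the constraints \eqref{eq:rat} gives $\frac d{dt}\E_tv=\E_t\Lie_fv\leq0$. Hence
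\[
\gamma\geq\E_0v\geq\E_1v\geq\E_1p=40/\sqrt{n_0}.
\]
Thus $d_k^*-P^*\geq8/(5\sqrt{n_0})\geq c_*/\sqrt k$.

For (ii), take $f=0$, $X_0=X_\square$, and $p=x^\top Q_0x$. The same chain of inequalities, without the states $z$, gives $d_k^*\geq40$, whereas $P^*\leq40-8/5$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{lewis} R. M. Lewis and R. B. Vinter, ``Relaxation of optimal control problems to equivalent convex programs,'' \emph{J. Math. Anal. Appl.}, vol. 74, 1980.

\bibitem{fantuzzi} G. Fantuzzi and D. Goluskin, ``Bounding extreme events in nonlinear dynamics using convex optimization,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol. 19, 2020.

\bibitem{miller} J. Miller and R. S. Smith, ``Peak estimation of rational systems using convex optimization,'' \emph{European Journal of Control}, 2024. arXiv:2311.08321.

\bibitem{bugarin} F. Bugarin, D. Henrion, and J. B. Lasserre, ``Minimizing the sum of many rational functions,'' \emph{Math. Program. Comput.}, vol. 8, 2016.

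\bibitem{korda} M. Korda, D. Henrion, and C. N. Jones, ``Convergence rates of moment-sum-of-squares hierarchies for optimal control problems,'' \emph{Systems Control Lett.}, vol. 100, 2017.

\bibitem{schlosser} C. Schlosser, M. Tacchi, and A. Lazarev, ``Convergence rates for the moment-SoS hierarchy,'' arXiv:2402.00436, 2024.

\bibitem{guo} F. Guo, J. Wang, and J. Zheng, ``Exploiting sign symmetries in minimizing sums of rational functions,'' arXiv:2405.09419, 2024.

\bibitem{optimal} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, ``Optimal degree bounds for sum-of-squares representations,'' arXiv:2610.24638, 2026.

\bibitem{sparse} C. Schlosser and M. Korda, ``Sparse decompositions of nonlinear dynamical systems and applications to moment-sum-of-squares relaxations,'' arXiv:2012.05572.

\bibitem{deklerk} E. de Klerk, M. Laurent, and P. A. Parrilo, ``A PTAS for the minimization of polynomials of fixed degree over the simplex,'' \emph{Theoret. Comput. Sci.}, vol. 361, 2006.

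\bibitem{bbhksz} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, ``Hypercontractivity, sum-of-squares proofs, and their applications,'' in \emph{Proc. STOC}, 2012.

\bibitem{bks} B. Barak, J. Kelner, and D. Steurer, ``Rounding sum-of-squares relaxations,'' in \emph{Proc. STOC}, 2014.

\bibitem{nets} F. Brand\~ao and A. Harrow, ``Estimating operator norms using covering nets,'' arXiv:1509.05065, 2015.

\bibitem{brs} B. Barak, P. Raghavendra, and D. Steurer, ``Rounding semidefinite programming hierarchies via global correlation,'' in \emph{Proc. FOCS}, 2011.

\bibitem{eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol. 176, 2020.

\bibitem{definetti} F. Brand\~ao and A. Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' in \emph{Proc. STOC}, 2013.

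\bibitem{barron} A. R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inform. Theory}, vol. 39, 1993.

\bibitem{grigoriev} D. Grigoriev, ``Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity,'' \emph{Theoret. Comput. Sci.}, vol. 259, 2001.

\bibitem{schoenebeck} G. Schoenebeck, ``Linear level Lasserre lower bounds for certain $k$-CSPs,'' in \emph{Proc. FOCS}, 2008.

\bibitem{hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.

\bibitem{putinar} M. Putinar, ``Positive polynomials on compact semi-algebraic sets,'' \emph{Indiana Univ. Math. J.}, vol. 42, 1993.

\bibitem{blanchini} F. Blanchini, D. Breda, G. Giordano, and D. Liessi, ``Michaelis--Menten networks are structurally stable,'' \emph{Automatica}, vol. 147, 2023.

\end{thebibliography}
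\end{document}
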